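\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{exa}{Example}

\title{\LARGE \bf
Green Routing Game: When a Higher Pollution Cost\\ Increases Pollution
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the green routing game, logistic operators divide their freight between electric vehicles (EVs), which share congestible charging stations, and internal combustion engine vehicles (ICEVs), which pay a pollution cost.
This paper asks whether raising that cost reduces pollution.
We consider acyclic networks with one origin, one destination, and convex delay costs that are the same for all operators.
For a pollution cost common to all operators, we obtain three answers:
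1) pollution is guaranteed not to increase, whichever equilibria are compared, exactly on series compositions of parallel networks;
2) with two operators on a fixed seven-edge network, the pollution at the unique equilibrium can be any positive continuously differentiable function of the cost on a compact interval of positive costs;
3) with $N$ operators, multiplying the cost by a fixed number larger than one can divide the EV freight by a factor of order $\sqrt N$, and this order is tight.
In particular, on suitable networks the EV share falls from nearly one at every equilibrium to nearly zero at every equilibrium.
\end{abstract}

\section{INTRODUCTION}

Carbon pricing is a principal instrument for decarbonizing road transport~\cite{Griesbach}.
It rests on the expectation that internal combustion engine vehicles (ICEVs) are used less when they become more expensive.
In freight, the alternative is a fleet of electric vehicles (EVs) that competes with other fleets for charging stations.
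The expectation is then a claim about the equilibria of a game.

Sasahara, D\'an, Amin, and Sandberg~\cite{Sasahara} formulated this situation as the \emph{green routing game}.
Its distinctive feature is that early delivery is not penalized, so that a delay cost vanishes on a \emph{cost-free interval} of loads.
They proved essential uniqueness of the equilibrium on parallel networks with identical delay costs, and observed numerically that a higher pollution cost reduces inefficiency.
Whether it reduces \emph{pollution} does not seem to have been asked for this game.

Previous literature gives a positive answer in neighboring models.
For infinitesimal drivers and flow-independent emission rates, emissions are nonincreasing in the carbon price on every network~\cite[Lemma~4.1]{Griesbach}.
For $N$ fleet operators, the same conclusion follows when the marginal cost operator is monotone.
Harks~\cite{Harks} showed that a class of nondecreasing convex $C^2$ costs guarantees this monotonicity exactly when its members satisfy
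\begin{equation}\label{eq:curv}
 Xc''(X)\le \tfrac{2(N+1)}{N-1}\,c'(X).
\end{equation}
By Gronwall's inequality, however, a cost that rises after a nontrivial cost-free interval violates~\eqref{eq:curv} for every $N\ge2$.
On parallel links with strictly increasing costs, the total flow is known to be nondecreasing in the players' marginal costs~\cite[Claim~4]{BL}.
On the negative side, a tax can raise emissions when emission rates depend on the flow~\cite[Example~4.3]{Griesbach} or differ between oligopolistic firms~\cite{Levin}.
Neither cause is present in our model, where every unit of ICEV freight pollutes equally.

This paper answers the question on acyclic networks with one origin and one destination, where a truck may recharge several times.
The delay costs are convex and identical across players, and no curvature bound is imposed.
We first show that raising a common pollution cost never increases pollution, for any choice of equilibria, if and only if the network is a series composition of parallel networks.
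With player-specific pollution costs, only the parallel network of~\cite{Sasahara}, possibly with shared access roads, has this property.
These classes are strictly smaller than the one that guarantees uniqueness for fixed demands~\cite{Milchtaich,RS,BFHH}; see~\cite{CDS} for related monotonicity questions in nonatomic games.

We then show that the failure does not rely on multiple equilibria.
With two players, a common pollution cost, and a unique equilibrium, every positive $C^1$ function on a compact interval of positive costs occurs as the pollution curve.
This is in the spirit of the Sonnenschein--Mantel--Debreu theorem on excess demand~\cite{Debreu}.
Finally, we quantify the damage.
When a common pollution cost is raised by a fixed ratio, the worst-case factor by which EV freight falls is $\Theta(\sqrt N)$.
On series-parallel networks it is at most two.

The rest of the paper has the following structure.
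Sec.~\ref{sec:model} states the model.
Sec.~\ref{sec:ana} gives two examples and derives the topological conditions.
Sec.~\ref{sec:curve} constructs arbitrary pollution curves, and Sec.~\ref{sec:loss} determines the worst-case loss.
Sec.~\ref{sec:num} illustrates the mechanism, and Sec.~\ref{sec:conc} concludes.

\subsection*{Notation}

We write $t_+:=\max\{t,0\}$.
The smoothed hinge $\psi$ is defined by $\psi(t):=(t+1)^2/4$ for $|t|\le1$ and $\psi(t):=t_+$ otherwise.
It is convex and $C^1$, with $\psi(t)\ge t_+$ and $0\le\psi'\le1$.
Quantities associated with a profile $\hat x$ carry a hat.

\section{GREEN ROUTING GAME}
\label{sec:model}

A \emph{network} $G$ is a finite directed acyclic multigraph with an origin $o$ and a destination $d$, in which every edge lies on an $o$--$d$ path.
These paths are the \emph{routes}.
An edge represents a leg of the trip with its own charging station and time allowance.

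Player $i\in\{1,\ldots,N\}$ has demand $D^i>0$ and marginal pollution cost $\alpha^i>0$.
She ships $x^i_0\in[0,D^i]$ by ICEVs, and ships the rest by EVs as a nonnegative $o$--$d$ flow $(x^i_e)$ of value $s^i:=D^i-x^i_0$.
With the edge loads $X_e:=\sum_i x^i_e$, her cost is
\[
 \textstyle J^i(x)=\alpha^ix^i_0+\sum_e x^i_e\,c_e(X_e).
\]
The \emph{pollution} and the \emph{EV freight} are
\[
 \textstyle E(x):=\sum_i x^i_0,\qquad V(x):=\sum_i s^i,
\]
and their sum is the total demand.
The pollution cost is \emph{common} if $\alpha^i=\alpha$ for all $i$.
The following assumption is in force throughout.

\begin{assum}\label{assum:tech}
Each $c_e:[0,\infty)\to[0,\infty)$ is convex and continuously differentiable.
For some $\chi_e\in[0,\infty]$, it vanishes on $[0,\chi_e)$ and is strictly increasing on $[\chi_e,\infty)$.
\end{assum}

Each $J^i$ is continuous, and convex in $x^i$, so a Nash equilibrium (NE) exists~\cite{Rosen}.
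Define the marginal cost of edge $e$ for player $i$ by
\[
 \beta^i_e:=c_e(X_e)+x^i_ec'_e(X_e).
\]
The marginal cost of a path is the sum over its edges, and $\lambda^i$ denotes the least marginal cost of a route.
A player \emph{uses} a path if her flow is positive on all its edges.
By the first-order conditions, $x$ is a NE if and only if, for every $i$,
\begin{gather}
 \text{every route used by $i$ has marginal cost $\lambda^i$},\label{eq:K1}\\
 s^i>0\Rightarrow\lambda^i\le\alpha^i,\qquad s^i<D^i\Rightarrow\lambda^i\ge\alpha^i.\label{eq:K2}
\end{gather}
In particular, $\beta^i_e\le\lambda^i\le\alpha^i$ whenever $x^i_e>0$, and
\begin{equation}\label{eq:sum}
 \textstyle\sum_e x^i_e\beta^i_e=\lambda^is^i\le\alpha^is^i.
\end{equation}

\emph{Remark:}
On parallel edges this is the game of~\cite{Sasahara} with identical delay costs, up to minor relaxations.
We require only one derivative, which covers the quadratic penalties in the examples of~\cite{Sasahara}.
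We allow zero costs ($\chi_e=\infty$), which amounts to taking $\chi_e$ above the total demand.
We also allow $c_e(0)>0$ when $\chi_e=0$, which describes a leg that is late even when empty.
The last possibility is used only in the necessity part of Theorem~\ref{thm:top} and in Theorem~\ref{thm:lower}.

\section{EQUILIBRIUM ANALYSIS}
\label{sec:ana}

\subsection{Examples of Increasing Pollution}

\begin{exa}\label{ex:one}
Consider four edges forming the three routes $e_1e_2$, $e_1e_3$, and $e_4$, with
\[
\begin{array}{l}
 c_1(X)=(X-10490)_+^2/4,\\
 c_2(X)=4\psi(X-10081),\\
 c_3(X)=\psi(X-164)+(X-406)_+^3,\\
 c_4(X)=4\psi(X-11210).
\end{array}
\]
There are one large player with demand $1000$, $163$ medium players with demand $122$, and $964$ small players with demand $1$.
The table lists two profiles by each player's flows and marginal costs on the three routes.
\[
\begin{array}{ll|l|l}
 & & \text{flows} & \text{marginal costs}\\ \hline
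 x & \text{large} & 157,\,406,\,296 & 1212,\,1212,\,1212\\
 & \text{medium} & 55,\,0,\,67 & 296,\,298,\,296\\
 & \text{small} & 1,\,0,\,0 & 26,\,244,\,28\\ \hline
 \hat x & \text{large} & 303,\,244,\,304 & 1220,\,1220,\,1220\\
 & \text{medium} & 60,\,1,\,61 & 248,\,248,\,248\\
 & \text{small} & 0,\,0,\,1 & 8,\,244,\,8
\end{array}
\]
The marginal costs are computed from the following edge data.
\[
\begin{array}{c|ccc|ccc}
 & X_e & c_e & c'_e & \hat X_e & c_e & c'_e\\ \hline
 e_1 & 10492 & 1 & 1 & 10490 & 0 & 0\\
 e_2 & 10086 & 20 & 4 & 10083 & 8 & 4\\
 e_3 & 406 & 242 & 1 & 407 & 244 & 4\\
 e_4 & 11217 & 28 & 4 & 11211 & 4 & 4
\end{array}
\]
By~\eqref{eq:K1} and~\eqref{eq:K2}, $x$ is a NE for the common cost $1212$, and $\hat x$ is a NE for the common cost $1220$.
Yet $E(x)=141$ and $E(\hat x)=149$.
\end{exa}

\begin{exa}\label{ex:two}
Consider parallel edges $e_1,e_2$ followed in series by parallel edges $e_3,e_4$, with
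\[
\begin{array}{l}
 c_1(X)=(X-184)_+^2,\quad c_2(X)=507+X/4,\\
 c_3(X)=X,\\
 c_4(X)=121+\big(X-93+(X-97)_+^3\big)/101.
\end{array}
\]
There are three players, each with demand $200$.
The table lists flows and marginal costs on the four edges.
\[
\begin{array}{ll|l|l}
 & i & \text{flows} & \text{marginal costs}\\ \hline
 x & 1 & 126,2,31,97 & 508,\,508,\,122,\,122\\
 & 2,3 & 30,0,30,0 & 124,\,507\frac12,\,121,\,121\frac{4}{101}\\ \hline
 \hat x & 1,2 & 83,0,34,49 & 507,\,507,\,123,\,123\\
 & 3 & 21,0,21,0 & 135,\,507,\,110,\,121\frac{6}{101}
\end{array}
\]
Thus $x$ is a NE for the pollution costs $(630,245,245)$, and $\hat x$ is a NE for $(630,630,245)$.
Yet $E(x)=412$ and $E(\hat x)=413$.
\end{exa}

These examples compare particular NE, and we do not claim that they are unique.
The next subsection shows that the two networks are the only obstructions.

\subsection{Condition for Monotonicity of Pollution}

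\begin{defin}
A network is \emph{safe} if the following holds for every number of players, all demands, and all delay costs:
whenever $x$ and $\hat x$ are NE for common pollution costs $\alpha\le\hat\alpha$, we have $E(\hat x)\le E(x)$.
It is \emph{strongly safe} if the same holds for player-specific costs with $\alpha^i\le\hat\alpha^i$ for all $i$.
\end{defin}

A \emph{stage} is a network consisting of internally disjoint paths, called \emph{branches}.
A \emph{corridor} is a series composition of stages.

\begin{theorem}\label{thm:top}
Let the delay costs range over Assumption~\ref{assum:tech}.
\begin{itemize}
\item[(a)] A network is safe if and only if it is a corridor.
\item[(b)] A network is strongly safe if and only if it is a corridor in which at most one stage has several branches.
\end{itemize}
\end{theorem}

The proof needs three lemmas.
A network is \emph{series-parallel} if it is built from single edges by series and parallel compositions.
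The networks appearing in such a construction are its \emph{components}; the stages of a corridor are examples.
For a component $H$, let $s^i_H$ be the flow of player $i$ through $H$, and let $\lambda^i_H$ be her least marginal cost of a path through $H$.
By~\eqref{eq:K1}, at a NE she uses only paths through $H$ that attain $\lambda^i_H$.

First, larger players have larger marginal costs.

\begin{lem}\label{lem:order}
At a NE, $s^i_H\le s^j_H$ implies $\lambda^i_H\le\lambda^j_H$ for every component $H$.
\end{lem}
\begin{proof}
We have $\sum_{e\in H}\beta^j_e(x^j_e-x^i_e)\le\lambda^j_H(s^j_H-s^i_H)$, and likewise with $i$ and $j$ exchanged.
Adding the two inequalities gives
\[
 \sum_{e\in H}c'_e(X_e)(x^j_e-x^i_e)^2\le(\lambda^j_H-\lambda^i_H)(s^j_H-s^i_H).
\]
This proves the claim if $s^i_H<s^j_H$.
If $s^i_H=s^j_H$, every term on the left vanishes.
Then $\beta^i_e=\beta^j_e$ on $H$, and hence $\lambda^i_H=\lambda^j_H$.
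\end{proof}

To compare two profiles, note that $\beta^i_e$ is nondecreasing in $x^i_e$ and in $X_e$.
Moreover,
\begin{equation}\label{eq:strict}
 \hat x^i_e<x^i_e,\ \hat X_e\le X_e\ \Rightarrow\ \hat\beta^i_e<\beta^i_e\ \text{ or }\ \hat\beta^i_e=\beta^i_e=0.
\end{equation}
Indeed, the first alternative holds if $c'_e(X_e)>0$.
Otherwise $0<X_e\le\chi_e$, and the second holds.
The next lemma adapts the comparison argument of~\cite{Orda}, which also underlies~\cite{BL,Sasahara}.

\begin{lem}\label{lem:stage}
Let $x$ and $\hat x$ be NE of two games on a corridor that differ at most in their pollution costs, and let $V(\hat x)<V(x)$.
For each stage $H$, there is a player $i$ such that $\hat s^i<s^i$ and
\begin{equation}\label{eq:alt}
 \hat\lambda^i_H<\lambda^i_H\quad\text{or}\quad\hat\lambda^i_H=0.
\end{equation}
\end{lem}
\begin{proof}
Sums of delay costs satisfy Assumption~\ref{assum:tech}, so we may treat each branch as one edge.
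If $c_e(\hat X_e)=c'_e(\hat X_e)=0$ for some $e\in H$, then $\hat\lambda^i_H=0$ for all $i$, and any player with $\hat s^i<s^i$ will do.
Assume that there is no such edge.

The set $A:=\{e\in H:\hat X_e<X_e\}$ is nonempty.
Choose $i$ with $\sum_{e\in A}\hat x^i_e<\sum_{e\in A}x^i_e$, and then $e\in A$ with $\hat x^i_e<x^i_e$.
We have $\beta^i_e>0$, since otherwise $c_e$ and $c'_e$ would vanish at $X_e$ and hence at $\hat X_e$.
By~\eqref{eq:strict},
\[
 \hat\lambda^i_H\le\hat\beta^i_e<\beta^i_e=\lambda^i_H.
\]
If $\hat x^i_f>x^i_f$ for some $f\in H\setminus A$, then $\hat\lambda^i_H=\hat\beta^i_f\ge\beta^i_f\ge\lambda^i_H$, a contradiction.
Therefore $\hat s^i<s^i$.
\end{proof}

The last lemma locates Example~\ref{ex:one} inside any other network.

\begin{lem}\label{lem:graph}
A network that is not a corridor has four edges $e_1,\ldots,e_4$ and a subnetwork with exactly three routes, which meet these edges in $\{e_1,e_2\}$, $\{e_1,e_3\}$, and $\{e_4\}$.
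\end{lem}
\begin{proof}
Cut the network at the nodes that lie on every route.
Some resulting piece $H$, with terminals $o'$ and $d'$, is not a stage.
It suffices to find the subnetwork in $H$ and extend it by one path through each other piece.

The piece $H$ contains two internally disjoint $o'$--$d'$ paths.
This is clear if it has an edge $(o',d')$, and follows from Menger's theorem otherwise.
Extend them to a maximal family of internally disjoint $o'$--$d'$ paths.
Some edge of $H$ is not covered.
Extending that edge in both directions until the family is met, we obtain a path $Q$ from $u$ to $v$ that meets the family only in its ends.
By maximality, $(u,v)\ne(o',d')$.
Choose $e_3$ on $Q$.

Suppose that $u$ and $v$ lie on one member $P$ of the family.
By acyclicity, $u$ precedes $v$.
Choose $e_2$ on $P$ between $u$ and $v$, $e_1$ on the rest of $P$, and $e_4$ on another member $P'$.
In the remaining case, $u$ and $v$ are inner nodes of distinct members $P$ and $P'$, respectively.
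Let $e_1$ and $e_2$ be the first and last edges of $P$, and let $e_4$ be the first edge of $P'$.
In both cases $P\cup P'\cup Q$ is as required.
\end{proof}

We are ready to prove Theorem~\ref{thm:top}.

\begin{proof}[Theorem~\ref{thm:top}]
For sufficiency, suppose that $V(\hat x)<V(x)$.

In case (a), let $j$ maximize $s^j$, and let $l$ minimize $\hat s^l$ among the players with $\hat s^l<D^l$.
Then $\lambda^j\le\alpha$ and $\hat\lambda^l\ge\hat\alpha$ by~\eqref{eq:K2}.
Fix a stage $H$ and take $i$ from Lemma~\ref{lem:stage}.
Since $\hat s^i<s^i\le D^i$, we have $\hat s^l\le\hat s^i$, and also $s^i\le s^j$.
Lemma~\ref{lem:order} and~\eqref{eq:alt} now show that $\hat\lambda^l_H<\lambda^j_H$ or $\hat\lambda^l_H=0$.
Although $i$ depends on the stage, $j$ and $l$ do not.
Since $\sum_H\hat\lambda^l_H=\hat\lambda^l>0$, summation over the stages gives $\hat\alpha\le\hat\lambda^l<\lambda^j\le\alpha$, a contradiction.

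In case (b), take $i$ from Lemma~\ref{lem:stage} for the stage with several branches, or for any stage if there is none.
By~\eqref{eq:strict}, the same player satisfies~\eqref{eq:alt} in every stage with one branch.
Since $\hat s^i<D^i$ and $s^i>0$, summation gives $\hat\alpha^i\le\hat\lambda^i<\lambda^i\le\alpha^i$, a contradiction.

For necessity, let the network not be a corridor.
Give the four edges of Lemma~\ref{lem:graph} the costs of Example~\ref{ex:one}, the other edges of the subnetwork the cost zero, and all remaining edges the cost $2000+X$.
Both profiles of the example remain NE, so the network is neither safe nor strongly safe.
In a corridor with two stages that have several branches, Example~\ref{ex:two} embeds in the same way.
\end{proof}

\section{POLLUTION CURVES}
\label{sec:curve}

This section shows that a unique NE does not prevent pollution from increasing, and that the dependence on the pollution cost can have any shape.

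Let $G_0$ have nodes $o,u,v,d$ and edges
\[
\begin{array}{lll}
 h_1=(o,u), & g_1=(u,d), & m=(u,v),\\
 g_2=(o,v), & h_2=(v,d), & f=(o,d).
\end{array}
\]
This is the Wheatstone network with a direct edge added.
Its routes are the \emph{outer routes} $h_1g_1$ and $g_2h_2$, the \emph{zigzag} $h_1mh_2$, and $f$.
Let $G_1$ be $G_0$ with a second direct edge $r=(o,d)$.

\begin{theorem}\label{thm:any}
Let $0<a<b$, and let $\phi:[a,b]\to(0,\infty)$ be continuously differentiable.
There are two demands and delay costs on $G_1$, satisfying Assumption~\ref{assum:tech} and $c_e(0)=0$, with the following property.
For every common pollution cost $\alpha\in[a,b]$, the two-player game has a unique NE, and its pollution is $\phi(\alpha)$.
\end{theorem}

By changing the unit of cost, we may assume $a=12$.
We first construct a game on $G_0$ in which the EV freight decreases.
For a large constant $M$, let
\[
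\begin{array}{ll}
 c_{h_j}(X)=\frac12(X-M)_+^2, & c_{g_j}(X)=X/M,\\[2pt]
 c_f(X)=\frac M2(X-1)_+^2, & c_m(X)=X/4.
\end{array}
\]
Call a pair of flows on $G_0$ a \emph{$\lambda$-state} if it satisfies~\eqref{eq:K1}, $\lambda^1=\lambda$, $s^2\le1$, and at least one of $s^2=1$ and $\lambda^2\ge3$.

\begin{lem}\label{lem:base}
For sufficiently large $M$, there is exactly one $\lambda$-state for each $\lambda\in[6,b]$.
It has $s^2=1$ and $\lambda^2<1$.
Moreover, $\sigma(\lambda):=s^1$ is continuously differentiable with $\sigma'<0$.
\end{lem}
\begin{proof}
Put $\eta:=1/M$ and consider a $\lambda$-state.
We first identify the routes in use.

If $X_{h_j}=M+t$ with $t>0$, then $x^1_{h_j}\ge M-1$, and $\beta^1_{h_j}\le b$ gives $t\le b/(M-1)$.
Hence, in all cases, $\beta^2_{h_j}=O(\eta)$ and $X_{g_j}\le X_{h_j}\le M+1$.
It follows that $\beta^1_{g_j}<3$.
Each outer route has marginal cost at least $6$ for player~1, so $\beta^1_{h_j}>3$ and $X_{h_j}>M$.
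The zigzag is therefore more expensive for her than an outer route.
Thus $x^1_m=0$ and $x^1_{g_j}=x^1_{h_j}>M-1$.

For player~2, an outer route now has marginal cost above $1-\eta$, while that of the zigzag is at most $1/2+O(\eta)$.
Hence $\lambda^2<1$ and $s^2=1$.
She sends some $z\in[0,1]$ along the zigzag and $1-z$ along $f$.
Finally, $\beta^1_f\ge6$ forces $X_f>1$, so player~1 uses $f$.

Write $X_{h_j}=M+\eta\tau$ and $X_f=1+\eta\pi$ with $\tau,\pi>0$.
The conditions of player~1 on the $j$-th outer route and on $f$ read
\begin{align}
 (\tau+2)(1+\eta^2\tau-\eta z)+\tfrac12\eta^2\tau^2&=\lambda,\label{eq:tau}\\
 z\pi+\tfrac32\eta\pi^2&=\lambda.\label{eq:pi}
\end{align}
For each $z\in[0,1]$, these equations have unique positive solutions.
In particular, $\tau$ does not depend on $j$.
Both solutions are continuous in $z$, with $\tau$ increasing and $\pi$ decreasing.
For player~2, the marginal cost of the zigzag minus that of $f$ is
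\[
 F:=\tfrac12z+\eta^2\tau^2+2\eta z\tau-\tfrac12\eta\pi^2-(1-z)\pi,
\]
which is therefore strictly increasing in $z$.
At $z=0$ we have $\tau\le b$ and $\eta\pi^2/2=\lambda/3$, so $F<0$ for large $M$.
At $z=1$ we have $\pi\le b$, so $F>0$ for large $M$.
By~\eqref{eq:K1}, $z$ is the unique zero of $F$.
Conversely, this zero defines a $\lambda$-state, because the estimates above again show that the unused routes are more expensive.

It remains to examine $\sigma$.
Equations~\eqref{eq:tau}, \eqref{eq:pi}, and $F=0$ are polynomial in $(\tau,\pi,z,\lambda,\eta)$.
At $\eta=0$, they are solved by $\tau=\lambda-2$, $\pi=\lambda/z$, and
\[
 z=z_0(\lambda):=\sqrt{\lambda^2+2\lambda}-\lambda\in(0,1).
\]
The Jacobian determinant with respect to $(\tau,\pi,z)$ is $\pi+z/2>0$ there.
By the implicit function theorem and compactness of $[6,b]$, this solution extends smoothly to small $\eta$.
For $\eta>0$, it coincides with the unique solution found above.
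Adding the flows of player~1 gives
\begin{equation}\label{eq:sigma}
 \sigma=2M-z+\eta(2\tau+\pi).
\end{equation}
Thus $\sigma'\to-z_0'$ uniformly on $[6,b]$ as $\eta\to0$.
Since $z_0'=(\lambda+1)/\sqrt{\lambda^2+2\lambda}-1>0$, the claim follows.
\end{proof}

We now use the edge $r$ to add a prescribed increasing term to this decreasing one.

\begin{proof}[Theorem~\ref{thm:any}]
Fix $M$ as in Lemma~\ref{lem:base}.
Choose $K>0$ so large that $\xi:=-K\sigma-\phi$ has a positive derivative on $[a,b]$.
Set $D^2:=K$, and replace each cost $c_e(X)$ on $G_0$ by $c_e(X/K)$.
This multiplies the flows in Lemma~\ref{lem:base} by $K$ and preserves the marginal costs.

For a large constant $W$, define the continuous increasing function
\[
 w(\lambda):=
 \begin{cases}
 W\lambda/a, & 0\le\lambda\le a,\\
 W+\xi(\lambda)-\xi(a), & a\le\lambda\le b.
 \end{cases}
\]
Let $c_r(0):=0$ and $c_r(X):=X^{-1}\int_0^Xw^{-1}(t)\,dt$ on $(0,w(b)]$, and continue $c_r$ along its tangent beyond $w(b)$.
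Then $c_r$ is $C^1$ and strictly increasing, and
\[
 \gamma(X):=c_r(X)+Xc'_r(X)
\]
equals $w^{-1}(X)$ on $[0,w(b)]$.
On $[0,W]$ we have $c_r(X)=6X/W$.
On $(W,w(b))$,
\[
 Xc''_r=\gamma'-2c'_r\ge\frac1{\max\xi'}-\frac{2b}W.
\]
Hence $c_r$ is convex for large $W$, and $\gamma$ is strictly increasing on $[0,\infty)$.
Set $D^1:=K\sigma(a)+W+\phi(a)$, so that
\begin{equation}\label{eq:fit}
 K\sigma(\lambda)+w(\lambda)=D^1-\phi(\lambda),\quad\forall\lambda\in[a,b].
\end{equation}

Consider any NE for $\alpha\in[a,b]$, and put $\lambda:=\lambda^1$.
If player~1 does not use $f$, then $\beta^1_f=0$ and $\lambda=0$.
By~\eqref{eq:K2}, this excludes $s^1=0$, and so $\lambda\le\alpha$.
We claim that $s^1<D^1$.

Suppose first that $\lambda<6$.
The flow $y$ of player~1 on any edge $e$ satisfies $c_e(y)+yc'_e(y)\le6$.
Thus $x^1_r\le W/2$, and her flow through $G_0$ is bounded independently of $W$.
For large $W$, we obtain $s^1<W<D^1$.

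Suppose next that $\lambda\ge6$.
Then player~1 uses $f$.
Also $\gamma(X_r)\ge\beta^1_r\ge6$, so $X_r\ge W/2$ and $c_r(X_r)\ge3$.
If player~2 uses $r$ or ICEVs, then all her routes have marginal cost at least $3$.
The restriction of the NE to $G_0$ is therefore the scaled $\lambda$-state.
By Lemma~\ref{lem:base}, player~2 ships everything through $G_0$.
Consequently $x^1_r=X_r=w(\lambda)$ and
\[
 s^1=K\sigma(\lambda)+w(\lambda).
\]
This is below $D^1$ on $[a,b]$ by~\eqref{eq:fit}.
For $W>aK\max|\sigma'|$ it is increasing on $[6,a]$, and hence below $D^1$ there as well.

The claim and~\eqref{eq:K2} give $\lambda=\alpha$.
The second case then determines the NE uniquely, and~\eqref{eq:fit} gives $E=\phi(\alpha)$.
\end{proof}

Every closed subset of $[a,b]$ is the zero set of a nonnegative smooth function.
By Theorem~\ref{thm:any}, the costs in $[a,b]$ that meet a pollution cap $E\le1$ can therefore form any closed set.
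Bisection finds the least sufficient price for infinitesimal drivers~\cite{Griesbach}, but it has no such guarantee for two fleet operators.

\section{WORST-CASE LOSS OF EV FREIGHT}
\label{sec:loss}

The variation of pollution in Theorem~\ref{thm:any} may be small compared with the total demand.
This section determines how much of the EV freight can be lost.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{assum:tech} hold, and let $x$ and $\hat x$ be NE of an $N$-player game for common pollution costs $\alpha<\hat\alpha$.
Then
\[
 V(x)\le\frac{1+\sqrt N}2\cdot\frac{\hat\alpha}{\hat\alpha-\alpha}\,V(\hat x).
\]
If the network is series-parallel, then also $V(x)\le2V(\hat x)$.
\end{theorem}

The first bound uses an edge-by-edge estimate of the kind familiar from the price of anarchy~\cite{CCS}.

\begin{proof}
Both claims are trivial if $E(\hat x)=0$.
Otherwise some player $l$ has $\hat\lambda^l\ge\hat\alpha$, and hence $\sum_eX_e\hat\beta^l_e\ge\hat\alpha V(x)$.
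By~\eqref{eq:sum}, $\sum_eX_ec_e(X_e)\le\alpha V(x)$.
On every edge,
\[
 (X_e-\hat X_e)\hat\beta^l_e\le X_ec_e(X_e).
\]
This is clear if $t:=X_e-\hat X_e\le0$.
If $t>0$, then $t\le X_e$, $\hat x^l_e\le X_e$, and convexity give
\[
 t\hat\beta^l_e\le X_e\big(c_e(\hat X_e)+tc'_e(\hat X_e)\big)\le X_ec_e(X_e).
\]
Combining these inequalities, we get
\[
 \textstyle(\hat\alpha-\alpha)V(x)\le\sum_e\hat X_e\hat\beta^l_e.
\]
The quadratic form $y_l\sum_iy_i$ on $\mathbb R^N$ has largest eigenvalue $\rho:=(1+\sqrt N)/2\ge1$.
Thus $\hat x^l_e\hat X_e\le\rho\sum_i(\hat x^i_e)^2$, and so $\hat X_e\hat\beta^l_e\le\rho\sum_i\hat x^i_e\hat\beta^i_e$.
Summing over $e$ and using~\eqref{eq:sum} proves the first claim.

Now let $G$ be series-parallel.
For a component $H$, put $\Lambda_H:=\max_i\lambda^i_H$.
By Lemma~\ref{lem:order}, a player with the largest $s^i_H$ attains this maximum.
We show by induction that, for every flow $Z$ through $H$ of value less than $\sum_is^i_H$, some path $P$ through $H$ satisfies
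\[
 \textstyle\sum_{e\in P}c_e(Z_e)\le\Lambda_H.
\]
For a single edge this follows from $Z_e<X_e$.
In a series composition, the same player is largest in both parts, so $\Lambda$ is additive and we concatenate the two paths.
In a parallel composition, choose a part $H'$ in which $Z$ has value less than $\sum_is^i_{H'}$.
A largest player $j$ in $H'$ has positive flow there, so $\Lambda_{H'}=\lambda^j_H\le\Lambda_H$.
This completes the induction.

If $V(x)>2V(\hat x)$, apply this to $Z_e:=\hat X_e+\hat x^l_e$.
Convexity gives $\hat\beta^l_e\le c_e(Z_e)$.
Hence $\hat\alpha\le\hat\lambda^l\le\Lambda_G\le\alpha$, a contradiction.
\end{proof}

\subsection{Tightness of the Square Root}

\begin{theorem}\label{thm:lower}
For every $\kappa>1$ there is a constant $C$ with the following property.
For every $N\ge2$ and $k:=\lfloor\sqrt N\rfloor$, there is an $N$-player game satisfying Assumption~\ref{assum:tech}, with total demand between $k$ and $k+C$, such that
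\begin{itemize}
\item every NE for the common cost $1$ has $V\ge k-\sqrt k$,
\item every NE for the common cost $\kappa$ has $V\le C$.
\end{itemize}
\end{theorem}

As $N\to\infty$, the EV share thus tends to one at the lower cost and to zero at the higher cost.
The network below is a variant of the generalized Braess graphs of~\cite{Roughgarden}.

\begin{proof}
Put $n:=N-1$, $q:=\min\{1/10,(\kappa-1)/3\}$, and $\chi:=2+1/q$.
Then
\begin{equation}\label{eq:q}
 q(\chi-1)>1,\qquad q(\chi+1)\le\kappa.
\end{equation}
The network contains the \emph{long route}
\[
 o=u_1\to v_1\to u_2\to\cdots\to u_k\to v_k=d.
\]
Its \emph{stations} $h_j=(u_j,v_j)$ have cost $(X-1)_+^2/\eta$ with a small $\eta\in(0,1]$, and its other edges have cost zero.
There are \emph{ramps} $(o,u_j)$ for $j>1$ and $(v_j,d)$ for $j<k$, each with cost $(1+X)/20$.
There is also a direct edge $f=(o,d)$ with
\[
 c_f(X)=q\eta\,\psi\big((X-\chi)/\eta\big).
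\]
Every route other than $f$ passes through a nonempty run of consecutive stations.
Player~1 has demand $k+1+\kappa/q$.
The other $n$ players, called \emph{small}, have demand $1/n$ each.

Below, $o(1)$ refers to $\eta\to0$ with $N$ and $\kappa$ fixed, uniformly over all NE for the costs $1$ and $\kappa$.
We take $\eta$ small enough for all the estimates to hold.

Let $p_j:=c'_{h_j}(X_{h_j})$.
If $p_j>0$, then $X_{h_j}>1$, so some player has flow at least $1/N$ on $h_j$, and $p_j\le N\kappa$.
Therefore
\[
\begin{array}{l}
 X_{h_j}\le1+\eta p_j/2=1+o(1),\\
 c_{h_j}(X_{h_j})=\eta p_j^2/4=o(1).
\end{array}
\]
On $f$, either $X_f<\chi+\eta$ or $c'_f(X_f)=q$.
In both cases $x^1_f\le\kappa/q$.
Hence $s^1\le k+\kappa/q+o(1)<D^1$.
By~\eqref{eq:K2}, every route has marginal cost at least the pollution cost for player~1.

\emph{Cost $1$.}
A ramp carries no more than its adjacent station, so its marginal cost is below $1/4$.
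The route whose only station is $h_j$ has at most two ramps, and thus $\beta^1_{h_j}>1/2$.
It follows that $X_{h_j}>1$, that $p_j\ge1/2-o(1)$, and that no route used by player~1 contains two stations.

We have $X_f<\chi+\eta$, since otherwise player~1 would use $f$ at marginal cost at least $q(\chi-1)>1$.
So $c_f(X_f)=o(1)$, and each small player $i$ has $\lambda^i\le\beta^i_f\le q/n+o(1)$.
By~\eqref{eq:sum},
\[
 \textstyle\sum_jp_j(x^i_{h_j})^2\le q/n^2+o(1).
\]
The Cauchy--Schwarz inequality gives
\[
 \textstyle\sum_jx^i_{h_j}\le\sqrt{2qk}/n+o(1)\le\sqrt k/n.
\]
Summing over the small players yields $s^1\ge\sum_jx^1_{h_j}\ge k-\sqrt k$.

\emph{Cost $\kappa$.}
Since $c'_f\le q$ and $c_f(X)\ge q(X-\chi)$,
\[
 \kappa\le\beta^1_f\le c_f(X_f)+qX_f\le2c_f(X_f)+q\chi.
\]
By~\eqref{eq:q}, $c_f(X_f)\ge q/2$.
Thus $f$, every ramp, and ICEVs have marginal cost at least $q/2$ for every player.

Call a station \emph{steep} if $p_j\ge qn/(4k)$.
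For a small player, a run of stations none of which is steep has marginal cost at most $q/4+o(1)<q/2$.
At a steep station,
\[
 x^1_{h_j}\le\kappa/p_j\le\varepsilon:=4\kappa k/(qn),
\]
so the small players together put at least $1-\varepsilon$ on it.

Fix route decompositions of the small players' flows.
We claim that together they send at least $1-2\varepsilon$ along the long route.
If no station is steep, the long route is strictly cheaper for them than every alternative, and the claim holds.
Otherwise, at least $1-2\varepsilon$ of their flow passes through both the first and the last steep station.
A route carrying this flow contains no ramp, because replacing the ramp by the run of stations that it skips would lower the marginal cost.
Hence it is the long route, which proves the claim.

It follows that $x^1_{h_j}\le2\varepsilon+o(1)$ for all $j$.
Since $k^2\le2n$,
\[
 V\le1+\kappa/q+2k\varepsilon+o(1)\le C:=2+17\kappa/q.
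\]
The total demand is $k+2+\kappa/q\le k+C$.
\end{proof}

\section{NUMERICAL EXAMPLE}
\label{sec:num}

The mechanism is visible in the game on $G_0$ of Sec.~\ref{sec:curve} with $(D^1,D^2)=(2M,1)$.
For fixed $\alpha\ge6$ and large $M$, the $\alpha$-state is a NE.
By~\eqref{eq:sigma}, its pollution tends to $z_0(\alpha)$ as $M\to\infty$.
For $\alpha=6,12,24$, the limits are approximately $0.928$, $0.961$, and $0.980$.

As ICEVs become more expensive, player~1 takes more of the direct edge, whose load stays close to the end of its cost-free interval.
Each unit that she gains there pushes one unit of player~2 onto the zigzag.
That unit occupies both $h_1$ and $h_2$, and so displaces two units of player~1 from the outer routes.
The net effect is that one more unit travels by ICEV.
In Theorem~\ref{thm:lower}, the displaced freight occupies $k$ stations instead of two.

\section{CONCLUSION}
\label{sec:conc}

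This paper has examined whether a higher pollution cost reduces pollution in the green routing game with identical convex delay costs.
For a common pollution cost, a rise in pollution is ruled out exactly on corridors.
On one seven-edge network, two players already generate every positive $C^1$ pollution curve on a compact interval of positive costs.
For a fixed ratio between the two costs, the worst-case loss of EV freight is a factor $\Theta(\sqrt N)$.
These are worst-case constructions, and they do not indicate how often the effect occurs on real networks.
The exact dependence of the loss on the cost ratio remains open, as do its order when all delay costs vanish at zero load and the best constant for series-parallel networks.

\begin{thebibliography}{99}

\bibitem{Griesbach}
S.~M. Griesbach, T.~Harks, M.~Klimm, M.~Markl, and P.~Warode, ``Carbon pricing in traffic networks,'' arXiv:2508.09280, 2025.

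\bibitem{Sasahara}
H.~Sasahara, G.~D\'an, S.~Amin, and H.~Sandberg, ``Green routing game: Strategic logistical planning using mixed fleets of ICEVs and EVs,'' arXiv:2204.00209, 2022.

\bibitem{Harks}
T.~Harks, ``Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games,'' arXiv:2607.17684, 2026.

\bibitem{BL}
U.~Bhaskar and P.~R. Lolakapuri, ``Equilibrium computation in atomic splittable routing games with convex cost functions,'' arXiv:1804.10044, 2018.

\bibitem{Levin}
D.~Levin, ``Taxation within Cournot oligopoly,'' \emph{Journal of Public Economics}, vol.~27, no.~3, pp. 281--290, 1985.

\bibitem{Milchtaich}
I.~Milchtaich, ``Topological conditions for uniqueness of equilibrium in networks,'' \emph{Mathematics of Operations Research}, vol.~30, no.~1, pp. 225--244, 2005.

\bibitem{RS}
O.~Richman and N.~Shimkin, ``Topological uniqueness of the Nash equilibrium for selfish routing with atomic users,'' \emph{Mathematics of Operations Research}, vol.~32, no.~1, pp. 215--232, 2007.

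\bibitem{BFHH}
U.~Bhaskar, L.~Fleischer, D.~Hoy, and C.-C. Huang, ``On the uniqueness of equilibrium in atomic splittable routing games,'' \emph{Mathematics of Operations Research}, vol.~40, no.~3, pp. 634--654, 2015.

\bibitem{CDS}
R.~Cominetti, V.~Dose, and M.~Scarsini, ``Monotonicity of equilibria in nonatomic congestion games,'' arXiv:2308.00434, 2023.

\bibitem{Debreu}
G.~Debreu, ``Excess demand functions,'' \emph{Journal of Mathematical Economics}, vol.~1, no.~1, pp. 15--21, 1974.

\bibitem{Rosen}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp. 520--534, 1965.

\bibitem{Orda}
A.~Orda, R.~Rom, and N.~Shimkin, ``Competitive routing in multiuser communication networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~1, no.~5, pp. 510--521, 1993.

\bibitem{CCS}
R.~Cominetti, J.~R. Correa, and N.~E. Stier-Moses, ``The impact of oligopolistic competition in networks,'' \emph{Operations Research}, vol.~57, no.~6, pp. 1421--1437, 2009.

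\bibitem{Roughgarden}
T.~Roughgarden, ``On the severity of Braess's paradox: Designing networks for selfish users is hard,'' \emph{Journal of Computer and System Sciences}, vol.~72, no.~5, pp. 922--953, 2006.

\end{thebibliography}

\end{document}
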